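# Root-n Normality of the Localized Bandwidth on the Whole Line: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, Gao and Zhang showed that the posterior-mean localized bandwidth of a kernel density estimator is root-n asymptotically normal at finitely many points. We determine when this holds uniformly over the real line. We treat priors that do not vary with the sample size and under which the averaged kernel is smooth and heavy tailed, such as the inverse Gamma prior with the Gaussian kernel. Fix a marginal density and a regular strong mixing rate, for instance geometric or $j^{-r}$ with $r>1$. Two explicit tail conditions are then necessary and sufficient for the uniform limit theorem to hold for all stationary processes with that marginal and that rate. For independent data the equivalence holds distribution by distribution. Under the same conditions the limit is uniform over dominated families of priors, which allows the hyperparameters to be estimated.

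KEYWORDS: Functional central limit theorem; hyperparameter estimation; localized bandwidth; strong mixing.

## 1 Introduction

A localized bandwidth lets a kernel density estimator smooth more where the data are sparse. Gangopadhyay and Cheung (2002) constructed one by putting a prior on the bandwidth and taking a posterior mean $h_n(x)$ at each point $x$. Kulasekera and Padgett (2006) and de Lima and Atuncar (2011) adapted the construction to censored and to multivariate data.

The distribution theory is due to Cheng, Gao and Zhang (2014, 2019). We compare with the 2014 version, abbreviated CGZ. For strongly mixing data, CGZ proved that $\sqrt n\{h_n(x)-h_0(x)\}$ is asymptotically normal at finitely many fixed points, where $h_0$ is the population bandwidth. They allowed estimated hyperparameters with error $o_P(n^{-1/2})$. Their simulations indicate that localization matters most in the tails. Results at fixed points do not describe the estimated curve near the extreme observations.

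General empirical process theory suggests what to expect there. For independent data, a weak second moment of the envelope together with a Gaussian condition governs many uniform limit theorems (Alexander, 1987; Andersen, Giné, Ossiander and Zinn, 1988). For weighted empirical processes the Gaussian condition is the Chibisov–O'Reilly test (O'Reilly, 1974). Under dependence, Shao and Yu (1996) gave sufficient conditions for weighted processes. Bracketing theorems were proved by Doukhan, Massart and Rio (1995) under absolute regularity, and by Dedecker, Kroll, Merlevède and Wendler (2026) under geometric strong mixing. These bracketing theorems ask more of the envelope than our problem requires; see Remark 1.

This paper makes four contributions, for the kernels, priors and mixing rates specified in Section 3.

(i) Under two tail conditions, we prove a Gaussian limit theorem that is uniform in $x\in\mathbb R$ and in the prior.

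(ii) We prove that both conditions are necessary if the theorem is to hold throughout the mixing class. No moment is assumed in advance.

(iii) We allow any suitably consistent estimator of the prior when the bandwidth is centered at its population value under that prior. For the inverse Gamma prior we also center at the true prior, with an ordinary root-n estimator.

(iv) For independent data with a range of power tails beyond the threshold, and the Gaussian kernel with an inverse Gamma prior, we find the exact order of the uniform error and its Fréchet limit.

Section 2 defines the estimator, Section 3 states the general theory, Section 4 treats the inverse Gamma prior, and Section 5 concludes. Appendix A contains four lemmas and Appendix B the remaining proofs.

## 2 The localized bandwidth and its weight function

Let $\{X_i\}$ be strictly stationary, with marginal law $F$ and density $f$. Write $Fg=\int g\,dF$ and $\mathbb G_ng=n^{-1/2}\sum_{i=1}^n\{g(X_i)-Fg\}$, and identify sets with their indicators. Let $K$ be a bounded symmetric probability density, and let $\{\pi(\cdot|\theta):\theta\in\Theta\}$ be priors on $(0,\infty)$. Define

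$$A_\theta(y)=\int \frac1hK\Big(\frac yh\Big)\pi(h|\theta)\,dh,\qquad B_\theta(y)=\int K\Big(\frac yh\Big)\pi(h|\theta)\,dh,$$

and put $H_\theta=B_\theta/A_\theta$ and $W_\theta=H_\theta/A_\theta$. We often omit $\theta$. The estimator of CGZ and its target are

$$h_n(x|\theta)=\frac{\sum_iB(x-X_i)}{\sum_iA(x-X_i)},\qquad h_0(x|\theta)=\frac{\int B(x-y)\,dF(y)}{p(x)},$$

where $p(x)=\int A(x-y)\,dF(y)$. Let $p_n(x)=n^{-1}\sum_iA(x-X_i)$ and

$$\chi_{x,\theta}(y)=\frac{A(x-y)}{p(x)},\qquad \psi_{x,\theta}(y)=\chi_{x,\theta}(y)\{H(x-y)-h_0(x|\theta)\}.$$

Since $F\chi_{x,\theta}=1$ and $F\psi_{x,\theta}=0$,

$$Z_n(x,\theta):=\sqrt n\{h_n(x|\theta)-h_0(x|\theta)\}=\frac{\mathbb G_n\psi_{x,\theta}}{1+n^{-1/2}\mathbb G_n\chi_{x,\theta}}.\tag{1}$$

We call $W_\theta$ the weight function. Roughly, one observation at a remote point $y$ lowers the bandwidth near $y$ by a multiple of $W_\theta(y)/n$.

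## 3 Asymptotic theory

Throughout, $c$ and $C$ are positive constants that may change from line to line. Let $\alpha(j)$ be the strong mixing coefficients of $\{X_i\}$.

**Assumption 1.** The function $\gamma:(0,1]\to[1,\infty)$ is nonincreasing, and $u^\rho\gamma(u)$ is nondecreasing for some $\rho\in(0,1)$. The data belong to the class $\mathcal M(F,\gamma)$ of strictly stationary processes with marginal $F$ such that, for some $C_0\ge1$,

$$\#\{j\ge1:\alpha(j)>u\}\le C_0\gamma(u),\qquad 0<u\le1.$$

**Assumption 2.** The functions $A_\theta$ and $H_\theta$ are positive and continuously differentiable. With constants independent of $\theta$:

(i) $|A_\theta'|\le CA_\theta$ and $A_\theta*A_\theta\le CA_\theta$;

(ii) $H_\theta\ge c$, $|H_\theta'|\le C$, and $|H_\theta(x-y)-H_\theta(x)|\le CH_\theta(y)$ for all $x,y$;

(iii) for some $\theta_*\in\Theta$, we have $W_\theta\le CW_{\theta_*}$, and $H_{\theta_*}(y)\to\infty$ as $|y|\to\infty$.

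The choices $\gamma=1$, $\gamma(u)=2+\log(1/u)$ and $\gamma(u)=u^{-1/r}$ give, respectively, finite dependence, geometric mixing, and $\alpha(j)=O(j^{-r})$ with $r>1$. The mixing condition of CGZ, $\sum_j\alpha(j)^{1-2/\delta}<\infty$, implies the last of these with $r=\delta/(\delta-2)$.

Assumption 2 does not involve the data. Its convolution bound is familiar from the theory of subexponential densities. It excludes some kernels and priors that CGZ allow at fixed points, but it covers the pair they use in practice; see Section 4.

Put $W=W_{\theta_*}$ and $\varphi(u)=u\gamma(u)$, with $\varphi(0)=0$. For $k\in\mathbb Z$ define the cell $I_k=[k,k+1)$ and

$$f_k=F(I_k),\qquad w_k=W(k),\qquad v_k=w_k^2\varphi(f_k).$$

With the convention $e^{-\epsilon/0}=0$, the tail conditions are

$$\lim_{t\to\infty}t^2\varphi\big(P\{W(X_1)>t\}\big)=0,\tag{T1}$$

$$\sum_{k\in\mathbb Z}e^{-\epsilon/v_k}<\infty\quad\text{for every }\epsilon>0.\tag{T2}$$

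Weak convergence and asymptotic tightness are meant as in van der Vaart and Wellner (1996, Section 1.5), with outer probabilities where needed.

**Theorem 1.** *Let Assumptions 1 and 2, (T1) and (T2) hold. Then*

$$\sup_{x,\theta}|Z_n(x,\theta)-\mathbb G_n\psi_{x,\theta}|=O_P(n^{-1/2}),$$

*and $Z_n$ converges weakly in $\ell^\infty(\mathbb R\times\Theta)$ to a tight centered Gaussian process $Z$. Its covariance is the absolutely convergent series*

$$\operatorname{Cov}\{Z(x,\theta),Z(x',\theta')\}=\sum_{j\in\mathbb Z}\operatorname{Cov}\{\psi_{x,\theta}(X_0),\psi_{x',\theta'}(X_j)\}.$$

**Remark 1.** The variance of $Z(x,\theta)$ is the $\Sigma_0(x)$ of CGZ, so their rate holds over the whole line with no logarithmic loss. The difficulty lies in unbounded $x$. On bounded sets, for $K$ of bounded variation, one can integrate by parts in the empirical distribution function, as in Radulović and Wegkamp (2017), and no tail condition is needed.

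The functions $\psi_{x,\theta}$ have an envelope of order $W$. At mixing rate $\gamma$, the bracketing theorems cited above require at least $\int^\infty t\,\varphi(P\{W(X_1)>t\})\,dt<\infty$. Theorem 1 allows this integral to diverge, as it does in Corollary 1 when the expression in (T1) is of order $1/\log t$.

**Theorem 2.** *Let Assumption 2 hold, let $\gamma$ be as in Assumption 1, and let $F$ be any law with a density. Suppose $Z_n(\cdot,\theta_*)$ is asymptotically tight in $\ell^\infty(\mathbb R)$ for every process in $\mathcal M(F,\gamma)$. Then (T1) and (T2) hold. When $\gamma=1$, tightness for the independent sequence alone implies them.*

**Remark 2.** Theorems 1 and 2 together form an equivalence. If either condition fails, some process with exactly the marginal $F$ and within the prescribed mixing rate has no tight root-n limit, Gaussian or otherwise. We do not assert that every process in the class then fails.

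To treat estimated priors, define

$$d(\theta,\theta_0)=\|A_\theta'/A_\theta-A_{\theta_0}'/A_{\theta_0}\|_\infty+\|H_\theta'-H_{\theta_0}'\|_\infty.$$

**Theorem 3.** *Let the conditions of Theorem 1 hold. Let $\theta_0\in\Theta$, and let $\hat\theta\in\Theta$ satisfy $d(\hat\theta,\theta_0)\to_P0$. Then $\sup_x|Z_n(x,\hat\theta)-Z_n(x,\theta_0)|\to_P0$. In particular, $\sqrt n\{h_n(\cdot|\hat\theta)-h_0(\cdot|\hat\theta)\}$ converges weakly in $\ell^\infty(\mathbb R)$ to $Z(\cdot,\theta_0)$.*

**Remark 3.** The estimator may use the same data and may converge arbitrarily slowly. Centering at $h_0(\cdot|\theta_0)$ is treated in Corollary 2.

## 4 Results for the inverse Gamma prior

In this section $K$ is Gaussian, $h^2\sim IG(a,b)$, and $\theta=(a,b)'$. Integration gives

$$A(y)\propto(b+y^2/2)^{-a-1/2},\qquad H(y)=\frac{\Gamma(a)}{\Gamma(a+1/2)}(b+y^2/2)^{1/2}.$$

Thus $W_\theta(y)\asymp(1+|y|)^m$ with $m=2a+2$. One of $|y|$ and $|x-y|$ is at least $|x|/2$, so

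$$A(x-y)A(y)\le CA(x)\{A(x-y)+A(y)\}.\tag{2}$$

Integrating (2) in $y$ gives the convolution bound. The rest of Assumption 2 is immediate for any compact $\Theta\subset(0,\infty)^2$, with $\theta_*$ a point of largest $a$. Also $d(\theta,\theta_0)\to0$ as $\theta\to\theta_0$.

### 4.1 Exact tail thresholds

**Corollary 1.** *Fix $(a,b)$, and let $f$ be monotone near $+\infty$ and near $-\infty$. Then $\sqrt n(h_n-h_0)$ has a tight Gaussian limit in $\ell^\infty(\mathbb R)$ for all stationary processes with marginal $F$ and the dependence on the left if and only if the condition on the right holds.*

| Dependence | Condition on $P(\lvert X_1\rvert>t)$ |
|---|---|
| Independent | $o(t^{-4(a+1)})$ |
| Geometric mixing | $o(t^{-4(a+1)}/\log t)$ |
| $\alpha(j)=O(j^{-r})$, $r>1$ | $o(t^{-4(a+1)r/(r-1)})$ |

**Remark 4.** The four simulation designs of CGZ satisfy these conditions for every $(a,b)$. Independent Student data satisfy them exactly when the degrees of freedom exceed $4a+4$.

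In general neither tail condition implies the other. For independent Student data with $4a+4$ degrees of freedom, $v_k\asymp1/|k|$, so (T2) holds and (T1) fails. Conversely, give the cells $k=2^j$, for large $j$, masses such that $v_k=1/\log j$, and put the remaining mass on $I_0$. Then (T2) fails, while (T1) holds because $\varphi$ is subadditive.

### 4.2 Estimated hyperparameters

**Corollary 2.** *Let $\Theta\subset(0,\infty)^2$ be a compact rectangle, and let Assumption 1, (T1) and (T2) hold. If $\hat\theta,\theta_0\in\Theta$ and $\hat\theta-\theta_0=O_P(n^{-1/2})$, then uniformly in $x\in\mathbb R$,*

$$\sqrt n\Big\{\frac{h_n(x|\hat\theta)}{h_0(x|\theta_0)}-1\Big\}=\frac{Z_n(x,\theta_0)}{h_0(x|\theta_0)}+\sqrt n(\hat\theta-\theta_0)'\nabla_\theta\log h_0(x|\theta_0)+o_P(1),$$

*and the gradient is bounded in $x$.*

**Remark 5.** The super-consistency assumed by CGZ is the special case in which the second term vanishes.

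### 4.3 Heavier tails

**Theorem 4.** *Fix $(a,b)$. Let the data be independent, with $f(y)\le C|y|^{-\tau-1}$ and $t^\tau P(|X_1|>t)\to c_F>0$, where $2a+1<\tau<4a+4$. Then*

$$n^{1-m/\tau}\|h_n-h_0\|_\infty\to_D\frac{\Gamma(a)}{2^{a+1}b^{a+1/2}\Gamma(a+1/2)}\,\zeta^m,$$

*where $P(\zeta\le t)=\exp(-c_Ft^{-\tau})$ for $t>0$.*

**Remark 6.** In this range the most extreme observation determines the uniform error. The estimator is uniformly consistent exactly when $\tau>2a+2$, although it is root-n asymptotically normal at every fixed point.

## 5 Conclusions

Under Assumptions 1 and 2, conditions (T1) and (T2) decide whether the localized bandwidth has a uniform root-n Gaussian limit throughout a mixing class. For the inverse Gamma prior they show how the shape parameter must be matched to the tails and the dependence of the data. As in Theorems 1–4 of CGZ, the family of priors is fixed. Priors whose scale shrinks with $n$ are not covered.

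## Appendix A

By Assumption 1, $\gamma$ is continuous, $\varphi$ is strictly increasing, and

$$s\varphi(u)\le\varphi(su)\le s^{1-\rho}\varphi(u),\qquad0<s\le1.\tag{3}$$

By Assumption 2, $\log A$, $\log H$ and $\log W$ are Lipschitz. The probability density $A$ is therefore bounded and vanishes at infinity. Put $\lambda_{x,k}=A(x-k)A(k)/A(x)$. Using $A(x-y)\ge e^{-C|y|}A(x)$ and comparing sums with integrals, we have, uniformly in $\theta$,

$$p\ge cA,\qquad\sum_k\lambda_{x,k}\le C,\qquad A(x-y)A(y)\le CA(x).\tag{4}$$

Also $w_k\to\infty$ as $|k|\to\infty$. Let $\bar W$ be the random variable equal to $w_k$ when $X_1\in I_k$. Since $\bar W\asymp W(X_1)$, either may be used in (T1). That condition implies $E\bar W<\infty$, and (T2) implies $v_k\to0$.

Suppose $|g|,|\tilde g|\le1$, and one of the two vanishes outside a set of $F$-measure at most $u$. The covariance at lag $j\ne0$ is at most $\min\{2u,4\alpha(|j|)\}$ in absolute value. Moreover, $\sum_{j\ge1}\min\{u,\alpha(j)\}\le C_0\int_0^u\gamma\le C\varphi(u)$. Hence $\sum_j\alpha(j)<\infty$ and

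$$\sum_{j\in\mathbb Z}|\operatorname{Cov}\{g(X_0),\tilde g(X_j)\}|\le C\varphi(u).\tag{5}$$

For large $n$, let $u_n$ solve $nu_n=\gamma(u_n)$. Then $u_n\to0$ and

$$\omega_n:=\frac{\sqrt n}{\gamma(u_n)}=\frac1{\sqrt n\,u_n}=\varphi(u_n)^{-1/2}\to\infty.$$

**Lemma 1.** *Let Assumption 1 hold, and let $|g|\le w$ and $F(g\ne0)\le u$. Put $v=w^2\varphi(u)$ and $z=\omega_n/w$. For every $\eta>0$,*

$$E(|\mathbb G_ng|-\eta)_+\le C\sqrt v\,e^{-c\eta^2/v}+C\eta^{-1/2}z^{-3/2}.$$

*Proof.* We use Theorem 2.1 of Liebscher (1996). If $Y_i$ is stationary and centered, $|Y_i|\le M$, $1\le j\le n$ and $\varepsilon>4jM$, then

$$P\Big(\Big|\sum_{i\le n}Y_i\Big|>\varepsilon\Big)\le4\exp\Big\{-\frac{\varepsilon^2}{64n\sigma_j^2/j+\frac83\varepsilon jM}\Big\}+\frac{4n}j\alpha(j),$$

where $\sigma_j^2=\operatorname{Var}(Y_1+\dots+Y_j)$.

Take $Y_i=g(X_i)-Fg$, $M=2w$ and $\varepsilon=t\sqrt n$. By (5), $\sigma_j^2\le Cjv$. With $s=tz$ we have $\varepsilon=sw\gamma(u_n)$. Suppose $s>(16C_0)^4$, and choose $j=\lfloor C_0s^{3/4}\gamma(u_n)\rfloor+1$. Then $4jM\le16C_0s^{-1/4}\varepsilon<\varepsilon$. If $j>n$, the probability is zero.

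Otherwise, $\gamma(s^{-3/4}u_n)\le s^{3/4}\gamma(u_n)$ and Assumption 1 give $\alpha(j)\le s^{-3/4}u_n$. Hence $n\alpha(j)/j\le s^{-3/2}$. The exponential term is at most $4\exp\{-c\min(t^2/v,s^{1/4})\}$. Therefore

$$P(|\mathbb G_ng|>t)\le4e^{-ct^2/v}+C(tz)^{-3/2}.$$

After enlarging $C$, this also holds for $s\le(16C_0)^4$. Integrate over $t>\eta$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, (T1) and (T2),*

$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{(J_k)}E\sup_{|k|\ge L}w_k|\mathbb G_nJ_k|=0,$$

*where the outer supremum is over all choices of Borel sets $J_k\subset I_k$.*

*Proof.* Discard cells with $f_k=0$. Fix $\eta>0$ and $0<\delta\le1/4$.

*Cells with $w_k>\delta\omega_n$.* Let $\epsilon_n=\sup_{t\ge\delta\omega_n}t^2\varphi(P\{\bar W>t\})$, which tends to zero. For large $n$ and all $s\ge\delta$, (3) gives

$$\varphi(P\{\bar W>s\omega_n\})\le\epsilon_ns^{-2}\varphi(u_n)\le\varphi(\epsilon_ns^{-2}u_n).$$

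Thus $P(\bar W>s\omega_n)\le\epsilon_ns^{-2}u_n$. The sum of $w_kE|\mathbb G_nJ_k|$ over these cells is at most

$$2\sqrt n\,E[\bar W;\bar W>\delta\omega_n]\le4\epsilon_n/\delta\to0.$$

*Other cells.* Divide those with $|k|\ge L$ into finite layers $\{k:w/2<w_k\le w\}$, where $w\le2\delta\omega_n$ is an integer power of two. Fix a layer, and put $z=\omega_n/w\ge2$ and $U=P(\bar W>w/2)$. The layer has mass at most $U$, and $w^2\varphi(U)\le C$ by (T1).

At most $z$ of its cells have $f_k>U/z$. For each of these, Lemma 1 gives

$$E(w_k|\mathbb G_nJ_k|-\eta)_+\le Ce^{-c\eta^2/v_k}+C_\eta z^{-3/2}.$$

Pack the remaining cells greedily into at most $z+1$ groups, each of mass at most $2U/z$. We handle a group $S$ with independent random signs $\sigma_k$, a device that Rio (2017, Chapter 1) uses for sums of variances. By Jensen's inequality,

$$\max_{k\in S}w_k|\mathbb G_nJ_k|\le E_\sigma|\mathbb G_ng_\sigma|,\qquad g_\sigma=\sum_{k\in S}\sigma_kw_k1_{J_k}.$$

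Lemma 1 applies to each $g_\sigma$ with $v=w^2\varphi(2U/z)\le Cz^{\rho-1}$. By convexity,

$$E\Big(\max_{k\in S}w_k|\mathbb G_nJ_k|-\eta\Big)_+\le Ce^{-c\eta^2z^{1-\rho}}+C_\eta z^{-3/2}\le C_\eta z^{-3/2}.$$

Within a layer, the terms $C_\eta z^{-3/2}$ add up to at most $C_\eta z^{-1/2}$. Across layers, $z$ runs through a geometric sequence with $z\ge1/(2\delta)$. The upper limit in $n$ is therefore at most

$$\eta+C\sum_{|k|\ge L}e^{-c\eta^2/v_k}+C_\eta\delta^{1/2}.$$

Let $\delta\to0$, then $L\to\infty$, then $\eta\to0$. ∎

Write $\|g\|_k=\sup_{I_k}|g|+\sup_{I_k}|g'|$, and let

$$\mathcal G=\Big\{g\in C^1(\mathbb R):\sum_k\|g\|_k/w_k\le1\Big\}.$$

On any interval $[s,t)$,

$$\mathbb G_n(g1_{[s,t)})=g(s)\,\mathbb G_n[s,t)+\int_s^tg'(y)\,\mathbb G_n[y,t)\,dy.\tag{6}$$

Consequently,

$$|\mathbb G_n(g1_{I_k})|\le\|g\|_kD_{n,k},\qquad D_{n,k}=|\mathbb G_nI_k|+\int_0^1|\mathbb G_n[k+s,k+1)|\,ds.\tag{7}$$

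For each integer $L\ge1$, subdivide the cells in $[-L,L)$ into finitely many intervals $[s,t)$. Make them so short that $t-s$ and $\varphi(F[s,t))^{1/2}$ are both at most $(L^2\max_{|k|\le L}w_k)^{-1}$. Let $S_Lg$ equal $g(s)$ on each $[s,t)$, and zero outside $[-L,L)$.

**Lemma 3.** *Under the conditions of Lemma 2,*

$$\lim_{L\to\infty}\limsup_{n\to\infty}E\sup_{g\in\mathcal G}|\mathbb G_n(g-S_Lg)|=0.\tag{8}$$

*Moreover, $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process with the absolutely convergent covariance $\sum_j\operatorname{Cov}\{g(X_0),\tilde g(X_j)\}$.*

*Proof.* By (5) and (6), the part inside $[-L,L)$ contributes at most $C/L$ to the expectation. By (7), the part outside is at most $\sup_{|k|\ge L}w_kD_{n,k}$. Move this supremum inside the integral in (7) and apply Lemma 2. This proves (8).

A bounded stationary sequence with $\sum_j\alpha(j)<\infty$ satisfies the central limit theorem with its long-run variance, possibly zero (Ibragimov, 1962). So the finite vector of the $\mathbb G_n[s,t)$ has a Gaussian limit. Its bounded linear image $g\mapsto\mathbb G_nS_Lg$ has a tight Gaussian limit in $\ell^\infty(\mathcal G)$. With (8), this makes $\mathbb G_n$ asymptotically tight.

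Put $\|g\|_*=\sum_k\varphi(f_k)^{1/2}\sup_{I_k}|g|$, which dominates the $L^2(F)$ norm. Applying (5) to each pair of cells gives

$$\sum_j|\operatorname{Cov}\{g(X_0),\tilde g(X_j)\}|\le C\|g\|_*\|\tilde g\|_*.$$

For $g\in\mathcal G$ we have $\|g\|_*\le C$ and $\|g-S_Lg\|_*\le C/L+\sup_{|k|\ge L}v_k^{1/2}\to0$. The covariances of the approximating limits thus converge to the stated series. By (8), this identifies the finite-dimensional limits of $\mathbb G_n$. ∎

**Lemma 4.** *Let Assumption 2 hold and $\sup_kw_kf_k<\infty$. Then $|h_0(x|\theta)-H_\theta(x)|\le C$, and $\chi_{x,\theta},\psi_{x,\theta}\in C\mathcal G$, for all $x$ and $\theta$.*

*Proof.* Put $R_x(y)=A(x-y)/A(x)$ and $\Delta_x(y)=H(x-y)-H(x)$. Then $FR_x\ge c$, and

$$h_0(x)-H(x)=\frac{F(R_x\Delta_x)}{FR_x},\qquad\psi_x=\frac{R_x}{FR_x}\Big\{\Delta_x-\frac{F(R_x\Delta_x)}{FR_x}\Big\}.\tag{9}$$

We have $|\Delta_x|\le CH$, and $R_xH\le C\lambda_{x,k}w_k$ on $I_k$. By (4), $|h_0(x)-H(x)|\le C\sum_k\lambda_{x,k}w_kf_k\le C$. Assumption 2 now gives, with derivatives taken in $y$,

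$$|\chi_x|+|\chi_x'|+|\psi_x|+|\psi_x'|\le CR_xH.\tag{10}$$

Take suprema over $I_k$, divide by $w_k$, and sum using (4). ∎

## Appendix B

**Proof of Theorem 1.** Since $E\bar W<\infty$, Lemma 4 applies. By Lemma 3, $\mathbb G_n\psi_{x,\theta}$ has the stated limit and $\sup_{x,\theta}|\mathbb G_n\chi_{x,\theta}|=O_P(1)$. Both assertions follow from (1). ∎

**Proof of Theorem 2.** Fix $\theta=\theta_*$. Asymptotic tightness implies $\|Z_n\|_\infty=O_P(1)$. It also implies that for each $\eta>0$ there is a finite partition of $\mathbb R$ such that, for large $n$, with probability at least $1-\eta$, $Z_n$ oscillates by at most $\eta$ on every part (van der Vaart and Wellner, 1996, Theorem 1.5.6).

The value $h_n(x)$ is a weighted average of the $H(x-X_i)$, so $\|h_n-H\|_\infty\le C\max_iH(X_i)<\infty$. Tightness for the independent sequence therefore forces

$$\|h_0-H\|_\infty<\infty.\tag{11}$$

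We do not yet know that $p\asymp A$, so we first use $V=H/p$ in place of $W$. This function is continuous, and $p(x)\to0$ as $|x|\to\infty$.

*Step 1: A family of processes.* As in the counterexamples of Doukhan, Massart and Rio (1994), we make rare values persist. A Poisson construction lets us prescribe both the marginal and the mixing rate.

Let $E_1,E_2,\dots$ be disjoint Borel sets with $e_l=F(E_l)>0$ and $e_{l+1}\le e_l/2$. Put $T_l=\lceil\gamma(e_l)\rceil$. Let $\Pi$ be a Poisson process on $\mathbb Z\times\mathbb R$ whose intensity is counting measure times $\sum_lT_l^{-1}F|_{E_l}$. A point $(s,y)$ with $y\in E_l$ has *value* $y$ and *covers* the times $s,\dots,s+T_l-1$.

The values covering a given time form a Poisson process with intensity $F|_{\cup E_l}$. If time $i$ is covered, let $X_i$ be the covering value of largest modulus. Ties have probability zero. The measure $F_1=P(i\text{ is covered},\,X_i\in\cdot)$ satisfies $F_1\le F$ and $F_1(\mathbb R)\le1-e^{-1}$. If $i$ is not covered, let $X_i=\xi_i$. Here the $\xi_i$ are independent of each other and of $\Pi$, with law $(F-F_1)/\{1-F_1(\mathbb R)\}$. The resulting process is stationary with marginal $F$.

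Deleting the points with $s\le0$ makes $(X_i)_{i\ge j}$ independent of the original $(X_i)_{i\le0}$. The deletion changes $(X_i)_{i\ge j}$ only if a deleted point covers $j$. Hence

$$\alpha(j)\le\sum_{l:\,T_l>j}e_l.$$

If $j\ge\gamma(u/2)$, every term has $e_l<u/2$, and the sum is at most $u$. Since $\gamma(u/2)\le2\gamma(u)$, the process belongs to $\mathcal M(F,\gamma)$. When $\gamma=1$, every $T_l$ equals one and the process is independent.

*Step 2: Perturbations that contradict tightness.* Take a process from Step 1. Along a sequence $n\to\infty$, let $(\Pi^+,x^*)$ be a finite point process and a real random variable, jointly independent of $(\Pi,\xi)$. Let $J$ be the set of times in $\{1,\dots,n\}$ covered by $\Pi^+$. We claim that the following cannot all hold.

(a) The law of $\Pi+\Pi^+$ has a density $\mathcal L$ with respect to that of $\Pi$, and $E\mathcal L^2\le2$.

(b) $|J|=o_P(\sqrt n)$, and $|x^*|\ge L_n$ for constants $L_n\to\infty$.

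(c) With probability tending to one, all values of $\Pi^+$ lie in $[x^*-1,x^*+1]$ and $|J|V(x^*)\ge c\sqrt n$.

Suppose they do. Let a tilde mark quantities built from $(\Pi+\Pi^+,\xi)$. By (a) and the Cauchy–Schwarz inequality, $P(\tilde Z_n\in\cdot)\le\{2P(Z_n\in\cdot)\}^{1/2}$. So $\tilde Z_n$ also has the partition property.

The two samples agree outside $J$. Since $A$ and $B$ are bounded and $p_n(x)\to_Pp(x)>0$, (b) gives $\tilde Z_n(x)-Z_n(x)\to_P0$ at each fixed $x$. Choosing one point in each part of a common partition, we obtain

$$\|\tilde Z_n-Z_n\|_\infty\to_P0.\tag{12}$$

Now put $\hat h=h_n(x^*)$. By (11) and $H(x^*)\to\infty$, we have $\hat h\ge H(x^*)/2$ with probability tending to one. Let $G(y)=\hat hA(x^*-y)-B(x^*-y)$. Because $\sum_iG(X_i)=0$,

$$n\tilde p_n(x^*)\{h_n(x^*)-\tilde h_n(x^*)\}=\sum_{i:\,\tilde X_i\ne X_i}\{G(\tilde X_i)-G(X_i)\}.\tag{13}$$

On the event in (c), each changed $\tilde X_i$ is within one of $x^*$, so $G(\tilde X_i)\ge c\hat h-C$. Always $G(X_i)\le\hat hA(x^*-X_i)$. Every $i\in J$ with $|X_i|<L_n-1$ is changed.

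Conditionally on $(\Pi^+,x^*)$, each $X_i$ still has law $F$. Markov's inequality therefore gives

$$\#\{i\in J:|X_i|\ge L_n-1\}+\sum_{i\in J}A(x^*-X_i)=o_P(1)\,|J|.$$

Thus (13) is at least $cH(x^*)|J|$ with probability tending to one. The same conditioning shows that $p_n(x^*)\le2p(x^*)$ with probability at least $1/2$. In that case $n\tilde p_n(x^*)\le2np(x^*)+C|J|$. Hence, with probability at least $1/2-o(1)$,

$$Z_n(x^*)-\tilde Z_n(x^*)\ge c\min\Big\{\frac{|J|V(x^*)}{\sqrt n},\ \sqrt n\,H(x^*)\Big\}.$$

By (c), the right side is bounded away from zero. This contradicts (12).

*Step 3: (T1) holds with $V$ in place of $W$.* Otherwise there are $t_l\uparrow\infty$ with $t_l^2\varphi(F\{V>t_l\})\ge c$. Pass to a subsequence with $F\{V>t_{l+1}\}\le F\{V>t_l\}/4$. The sets $E_l=\{t_l<V\le t_{l+1}\}$ are admissible in Step 1, and $t_l^2\varphi(e_l)\ge3c/4$ by (3).

At sample size $n=\lceil T_l/e_l\rceil$, let $\Pi^+$ be a single point $(s,x^*)$. Take $s$ uniform on $\{1,\dots,n\}$ and, independently, $x^*\sim F(\cdot|E_l)$. Then

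$$\mathcal L=\Pi(\{1,\dots,n\}\times E_l)/\Lambda,\qquad\Lambda=ne_l/T_l\ge1,$$

and $E\mathcal L^2=1+1/\Lambda\le2$. We have $|J|\le T_l$, with equality with probability at least $1-e_l$. Also $T_l/\sqrt n\asymp\varphi(e_l)^{1/2}\to0$, and $V(x^*)>t_l$. Finally, $\inf_{y\in E_l}|y|\to\infty$ because $V$ is continuous. So (a)–(c) hold, contrary to Step 2.

*Step 4: $V\asymp W$.* Step 3 gives $F(1/p)\le C\,FV<\infty$. Define the positive linear operator

$$\mathcal Tg(x)=\int_{|y|>L}A(x-y)\,g(y)\,\frac{dF(y)}{p(y)}.$$

For large $L$, (4) and the boundedness of $A$ give $\mathcal TA\le A/2$ and $\|\mathcal Tg\|_\infty\le\|g\|_\infty/2$. Splitting the integral that defines $p$ gives $p\le e^{CL}A+\mathcal Tp$. After $j$ iterations, $p\le2e^{CL}A+2^{-j}\|p\|_\infty$. Letting $j\to\infty$ and using (4), we get $p\asymp A$. Thus $V\asymp W$, and (T1) holds.

*Step 5: (T2) holds.* Suppose $\sum_ke^{-2\epsilon/v_k}=\infty$ for some $\epsilon>0$. We first extract cells with geometrically decreasing masses.

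For $i\ge0$, let $\mathcal K_i=\{k:2^{-i-1}<f_k\le2^{-i}\}$, a finite set. Suppose $N\ge1$ of its cells have $v_k\ge v$. They have $w_k^2\ge v/\varphi(2^{-i})$ and total mass at least $N2^{-i-1}$. By (T1) and (3),

$$C\ge\frac{v\,\varphi(N2^{-i-1})}{\varphi(2^{-i})}\ge\frac{vN^{1-\rho}}2.$$

The $N$th largest $v_k$ in $\mathcal K_i$ is therefore at most $CN^{\rho-1}$. If $v_i^*$ denotes the largest, then

$$\sum_{k\in\mathcal K_i}e^{-2\epsilon/v_k}\le e^{-\epsilon/v_i^*}\sum_{N\ge1}e^{-\epsilon N^{1-\rho}/C}\le Ce^{-\epsilon/v_i^*}.$$

Keep one maximizing cell from each nonempty $\mathcal K_i$, and then keep only the even $i$ or only the odd $i$, whichever gives a divergent sum. This yields cells $E_l=I_{k_l}$ that are admissible in Step 1. Writing $\bar v_l=v_{k_l}$, we have $\sum_le^{-\epsilon/\bar v_l}=\infty$.

We now hide a perturbation in a randomly chosen cell. This is the second-moment method of nonparametric testing (Ingster and Suslina, 2003). Given $L$, choose a finite set $S$ of indices with $|k_l|\ge L$ and $\Sigma:=\sum_{l\in S}e^{-\epsilon/\bar v_l}\ge1$. Draw $l\in S$ with probability $\mu_l=e^{-\epsilon/\bar v_l}/\Sigma$, and put $x^*=k_l$. Given $l$, let $\Pi^+$ be Poisson on $\{1,\dots,n\}\times E_l$ with $\delta_l$ times the intensity of $\Pi$, where

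$$\Lambda_l=ne_l/T_l,\qquad\delta_l^2\Lambda_l=\epsilon/\bar v_l.$$

Let $N_l$ count the points of $\Pi$ in that region. Then $\mathcal L=\sum_{l\in S}\mu_l\mathcal L_l$, where $\mathcal L_l=(1+\delta_l)^{N_l}e^{-\delta_l\Lambda_l}$. The $\mathcal L_l$ are independent, with mean one and second moment $e^{\epsilon/\bar v_l}$. Hence

$$E\mathcal L^2\le1+\sum_{l\in S}\mu_l^2e^{\epsilon/\bar v_l}=1+1/\Sigma\le2.$$

Fix $l$ and let $n\to\infty$. The number of added points is Poisson with mean $(\epsilon\Lambda_l/\bar v_l)^{1/2}$, which is of order $\sqrt n$. Their starting times are uniform. So the expected numbers of overlapping pairs, and of points covering times beyond $n$, stay bounded. It follows that

$$\frac{w_{k_l}|J|}{\sqrt n}\to_P\Big\{\frac{\epsilon T_l}{\gamma(e_l)}\Big\}^{1/2}\in[\sqrt\epsilon,\sqrt{2\epsilon}].$$

Since $S$ is finite, we can choose $n=n(L)$, strictly increasing in $L$, so that $\sqrt\epsilon/2\le W(x^*)|J|/\sqrt n\le2\sqrt\epsilon$ with probability at least $1-1/L$. Because $W\to\infty$ and $V\asymp W$, conditions (a)–(c) hold as $L\to\infty$. This contradicts Step 2 and proves (T2). ∎

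**Proof of Theorem 3.** In the notation of Lemma 4, for all $x$,

$$|\log R_{x,\theta}(y)-\log R_{x,\theta_0}(y)|+|\Delta_{x,\theta}(y)-\Delta_{x,\theta_0}(y)|\le|y|\,d(\theta,\theta_0).$$

Also $R_{x,\theta}(1+|\Delta_{x,\theta}|)\le CW$, and $FW<\infty$. By dominated convergence and (9), $\sup_x|\psi_{x,\theta}(y)-\psi_{x,\theta_0}(y)|\to0$ for each $y$ as $d(\theta,\theta_0)\to0$.

The operator $S_L$ uses only finitely many values of its argument. Hence $\sup_x|\mathbb G_nS_L(\psi_{x,\hat\theta}-\psi_{x,\theta_0})|\to_P0$ for each $L$. By Lemma 4 and (8), the same holds without $S_L$. Theorem 1 completes the proof. ∎

**Proof of Corollary 1.** Condition (T1) reads $t^{2m}\varphi(P\{|X_1|>t\})\to0$. By (3), this is equivalent to $P(|X_1|>t)=o(\varphi^{-1}(t^{-2m}))$, which gives the three entries of the table. Monotonicity yields $f_k\le CP(|X_1|>|k|/2)/|k|$ for large $|k|$. So (T1) and (3) imply $v_k\le C|k|^{\rho-1}$, and (T2) follows. Apply Theorems 1 and 2. ∎

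**Proof of Corollary 2.** Put $Q(y)=(2b+x^2)/\{2b+(x-y)^2\}$, so that

$$h_0(x|\theta)=H_\theta(x)\,F(Q^a)/F(Q^{a+1/2}).$$

Uniformly in $x$ and $\theta$, we have $c(1+y^2)^{-1}\le Q\le C(1+y^2)$, and the first two $b$-derivatives of $\log Q$ are bounded. Both integrals are therefore bounded below. The first two $\theta$-derivatives of their integrands are at most

$$C(1+y^2)^{a+1/2}\log^2(2+y^2)\le CW(y).$$

The first two $\theta$-derivatives of $\log H_\theta(x)$ are also bounded. Hence so are those of $\log h_0(x|\theta)$, uniformly in $x$. Now write $h_n(x|\hat\theta)=h_0(x|\hat\theta)+n^{-1/2}Z_n(x,\hat\theta)$. A Taylor expansion, the bound $h_0\ge c$ and Theorem 3 give the result. ∎

**Proof of Theorem 4.** Put $t_n=n^{1/\tau}$ and $M_n=\max_{i\le n}|X_i|$, so that $M_n/t_n\to_D\zeta$. Since $\tau>m-1$, we have $w_kf_k\le C(1+|k|)^{m-\tau-1}\le C$ and $\sum_kf_k/A(k)<\infty$. In particular, Lemma 4 applies.

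By independence, $ED_{n,k}^2\le4f_k$. Also $ED_{n,k}\le4\sqrt nf_k$, and $\|\chi_x\|_k\le C/A(k)$ by (4). So (7) and dominated convergence give

$$E\sup_xn^{-1/2}|\mathbb G_n\chi_x|\le C\sum_k\frac{\min\{f_k,(f_k/n)^{1/2}\}}{A(k)}\to0.$$

By (1), $n\|h_n-h_0\|_\infty=\{1+o_P(1)\}\sup_x|\sqrt n\,\mathbb G_n\psi_x|$.

Fix $\delta>0$, and let $L=\lceil\delta t_n\rceil$ and $\mathcal O=\mathbb R\setminus[-L,L)$. By (7), Lemma 4 and $\tau<2m$, for large $n$,

$$E\sup_x|\sqrt n\,\mathbb G_n(\psi_x1_{[-L,L)})|^2\le Cn\sum_{|k|\le L}w_k^2f_k\le C\delta^{2m-\tau}t_n^{2m}.\tag{14}$$

The centering on $\mathcal O$ satisfies

$$n\sup_x|F(\psi_x1_{\mathcal O})|\le Cn\sup_{|k|\ge L}w_kf_k\le C_\delta t_n^{m-1}.\tag{15}$$

It remains to study $\sum_{X_i\in\mathcal O}\psi_x(X_i)$. We claim that

$$\sup_x|\psi_x(y)/W(y)+A(x-y)|\to0\quad\text{as }|y|\to\infty.\tag{16}$$

Since $R_x\le C/A$ and $F(1/A)<\infty$, dominated convergence gives $p(x)/A(x)=FR_x\to1$ as $|x|\to\infty$. For fixed $d_0$, uniformly over $|x-y|\le d_0$, we then have $A(y)/p(x)\to1$ and $\{H(x-y)-h_0(x)\}/H(y)\to-1$. Over $|x-y|>d_0$, (2) and (10) bound the expression in (16) by $C\{A(d_0)+A(y)\}$. Letting $d_0\to\infty$ proves (16).

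The number of observations in $\mathcal O$ is $O_P(1)$. Their mutual distances tend to infinity in probability, because the expected number of pairs within any fixed distance is $O(1/t_n)$. The function $A$ is maximal at zero and vanishes at infinity, and $W$ increases in $|y|$. So on $\{M_n>L\}$, (16) gives

$$\sup_x\Big|\sum_{X_i\in\mathcal O}\psi_x(X_i)\Big|=\{1+o_P(1)\}A(0)W(M_n).$$

This event has limiting probability $1-\exp(-c_F\delta^{-\tau})$. Combining with (14) and (15), and letting $\delta\to0$, we obtain

$$n\|h_n-h_0\|_\infty=A(0)W(M_n)+o_P(t_n^m).$$

Finally,

$$A(0)W(y)=\frac{\Gamma(a)}{\Gamma(a+1/2)}\,b^{-a-1/2}(b+y^2/2)^{a+1},$$

and the theorem follows from $M_n/t_n\to_D\zeta$. ∎
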